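# Minimum Variance Portfolios with Gaussian GARCH Volatilities and Unstructured Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

When assets far outnumber observations, minimum variance portfolios are usually built on a sparse or low rank model for the correlations. This paper shows that volatility dynamics can take the place of such a model. We consider $p$ assets with zero mean Gaussian GARCH(1,1) returns, $n$ training dates and $n$ trading dates, where $n\le p\le n^{\log n}$. Short sales are allowed. The correlation matrices are nonrandom, unknown and arbitrary, apart from a lower bound on their eigenvalues.

Suppose that an unknown, separated group containing a fixed fraction of the assets shares its GARCH coefficients. If the correlations are constant and $p$ is bounded by any power of $n$, we construct a portfolio whose variance is within a constant factor of the oracle minimum, on all but an arbitrarily small expected fraction of dates. Measured by expected inverse variance, the minimax efficiency is $\exp\{-\Theta((\log p/\log n)^{1/3})\}$. It is $\exp\{-\Theta((\log p)^{1/3})\}$ if the correlations change arbitrarily from date to date. Without the homogeneous group, a closed form portfolio still has efficiency $p^{-o(1)}$. With constant volatilities, in contrast, the minimax efficiency is $O(\sqrt{n/p})$.

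## 1 Introduction

### 1.1 Motivation

A minimum variance portfolio of $p$ assets depends on a $p\times p$ covariance matrix that must be learned from $n$ observations. Guarantees for $p$ much larger than $n$ have relied on sparsity or on a small number of factors. See Bickel and Levina (2008), Fan et al. (2008), Ding et al. (2021) and Chang et al. (2026). Shrinkage needs no such structure, but the theory in Ledoit and Wolf (2017) treats $p$ proportional to $n$. Dynamic models are studied by Bollerslev (1990), Guo et al. (2017), Engle et al. (2019) and Pakel et al. (2021), among many others.

Ke, Lian and Zhang (2022) point to two obstacles in dynamic modelling. Entries that are unknown functions of time are hard to forecast, and the number of unknowns is very large. Their remedy combines observed factors with a *homogeneous structure*, under which assets share loading functions and GARCH coefficients in unknown groups. Their theory requires $p<n$ and conditionally uncorrelated, weakly dependent errors. They report large gains in portfolio allocation, as do Ammon and Heinz (2026) for pooled volatility dynamics.

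This raises a basic question: how much can shared volatility dynamics achieve on their own? We keep the homogeneous GARCH component of Ke et al. (2022), apply it to the returns themselves, and leave both obstacles in place. The correlation matrix has $p(p-1)/2$ free entries, which may also be arbitrary functions of time.

Such a matrix cannot be estimated accurately. Nevertheless, in the Gaussian GARCH(1,1) model below, the oracle minimum variance can be matched up to a constant factor with polynomially many assets, provided the correlations are constant. We also determine, up to constants in the exponent, the loss with more assets or with changing correlations. The factor model results cited above give sharper conclusions under their structural assumptions. We know of no earlier constant factor guarantee for unstructured correlations with $p/n\to\infty$.

### 1.2 The models

The returns $Y_t=(y_{1t},\dots,y_{pt})^{\mathrm T}$, $t=1,\dots,2n$, follow

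$$y_{it}=h_{it}^{1/2}\eta_{it},\qquad h_{i,t+1}=\omega_i+\alpha_i y_{it}^2+\gamma_i h_{it}.\tag{1.1}$$

The vectors $\eta_t$ are independent $N(0,R_t)$. Each $R_t$ is a nonrandom correlation matrix with smallest eigenvalue at least $\kappa$, where $\kappa\in(0,1/4]$ is fixed. The coefficients $\theta_i=(\omega_i,\alpha_i,\gamma_i)$ belong to

$$\Theta_\kappa=\{\kappa\le\omega\le1/\kappa,\ \alpha\ge\kappa,\ \gamma\ge\kappa,\ \alpha+\gamma\le1-\kappa\}.$$

The homogeneous structure is that, for some unknown $\theta$ and unknown set $I$,

$$|I|\ge\kappa p,\qquad \theta_i=\theta\ \ (i\in I),\qquad |\theta_i-\theta|\ge n^{-2/5}\ \ (i\notin I).\tag{1.2}$$

Let $\mathcal F_t$ be generated by $\eta_1,\dots,\eta_t$. Then $\Sigma_t=\operatorname{cov}(Y_t\mid\mathcal F_{t-1})=D_tR_tD_t$, where $D_t=\operatorname{diag}(h_{it}^{1/2})$.

A *strategy* chooses weights $w_t$ with $\mathbf 1^{\mathrm T}w_t=1$ for $n<t\le2n$. It may use $Y_1,\dots,Y_{t-1}$ and independent randomisation. Its conditional variance is $V_t(w_t)=w_t^{\mathrm T}\Sigma_tw_t$, and the oracle minimum is $V_t^*=(\mathbf 1^{\mathrm T}\Sigma_t^{-1}\mathbf 1)^{-1}$.

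**Remark 1.** With constant $R_t$, (1.1) is the model of Bollerslev (1990). Condition (1.2) holds for small $\kappa$ when the coefficients take a fixed number of values, separated as in condition (C6) of Ke et al. (2022). The matrices $R_t$ may contain any number of strong factors, weak factors and clusters.

**Remark 2.** If $R_t$ depends on a state process independent of the vectors $R_t^{-1/2}\eta_t$, one can condition on that process. Our guarantees for changing correlations therefore cover exogenous state dependence without any smoothness. They do not cover correlations that react to past returns.

## 2 Estimation procedure

Write $s_{it}=h_{it}^{-1/2}$. Weights proportional to $b_is_{it}$ have variance

$$b^{\mathrm T}R_tb\,/\,(b^{\mathrm T}s_t)^2.\tag{2.1}$$

Suppose $b_i$ is a function of the recent innovations of asset $i$ that is orthogonal to all polynomials of degree $k$. A correlation $r$ between two assets then produces a correlation of at most $|r|^k$ between their $b$'s. The denominator of (2.1) remains large because $s_{it}$ is not a polynomial. If we can first reduce $r$ to a negative power of $n$, a bounded $k$ will handle polynomially many assets.

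Put $\rho=\log p/\log n$ when the correlations are constant, and $\rho=\log p$ otherwise. Fix $\varepsilon\in(0,1)$ and set

$$\tau=n^{-1/10},\quad J=\max\{J_0,\lceil(40\rho/\kappa)^{1/3}\rceil\},\quad k=J^3,\quad L=(M+1)J.$$

Here $M$ and $J_0$ are the constants of Lemma 2 for $\bar h=16/(\kappa^2\varepsilon)$. We ignore the rounding of $n/4$.

### 2.1 Homogeneity pursuit

**Stage 1 (Initial Estimation).** Let $\Theta_n\subset\Theta_\kappa$ be a $p^{-4}$-net with $O(p^{12})$ points. For $\vartheta\in\Theta_n$, let $\tilde h_{it}(\vartheta)$ follow the recursion in (1.1) with coefficients $\vartheta$ and initial value 1. Let $\hat\theta_i$ minimise

$$\sum_{n/4<t\le n/2}\{y_{it}^2/\tilde h_{it}(\vartheta)+\log\tilde h_{it}(\vartheta)\}$$

over $\Theta_n$. Define $I(\vartheta)=\{i:|\hat\theta_i-\vartheta|\le n^{-2/5}/2\}$.

Stages 2 and 3 are run for each $\vartheta$, on the residuals $\tilde\eta_{it}=y_{it}/\tilde h_{it}(\vartheta)^{1/2}$, $i\in I(\vartheta)$.

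### 2.2 Decorrelation

**Stage 2 (Decorrelation).** For each $i$ we maintain a linear combination $e_i$ of the residuals, and put $m_i=\tilde\eta_i-e_i$. Initially $e_i=\tilde\eta_i$. Split the dates in $(n/2,3n/4]$ into $\lceil n^{1/4}\rceil$ blocks of nearly equal length, and use one block in each round as follows.

1. For each pair $j<i$, regress $e_i$ on $(m_i,e_j,m_j)$ without intercept. Call $i$ *active* if some fitted sum of squares exceeds $\tau^2$ times the sum of squares of $e_i$.
2. If at most half of the assets are active, stop. Let $S$ be the set of inactive assets, and let $\sigma_i^2$ be the mean of $e_{it}^2$ on this block.
3. Otherwise, simultaneously replace each active $e_i$ by its residual from one such regression.

When the correlations may change, skip this stage and take $S=I(\vartheta)$, $e_i=\tilde\eta_i$, $m_i=0$ and $\sigma_i=1$.

### 2.3 Construction of the weights

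For coefficients $(\omega,\alpha,\gamma)$, put $A(x)=\alpha x^2+\gamma$ and

$$\Gamma_L(x;h)=\omega\sum_{j=0}^{L-1}\prod_{l\le j}A(x_l)+h\prod_{l\le L}A(x_l),\qquad \Phi_L=\Gamma_L^{-1/2}.$$

For any series, write $\eta_i^t=(\eta_{i,t-1},\dots,\eta_{i,t-L})$ for its last $L$ values. With the true coefficients, $s_{it}=\Phi_L(\eta_i^t;h_{i,t-L})$. Let $\Pi_k$ be the projection onto polynomials of degree at most $k$ in $L^2\{N(0,I_L)\}$.

**Stage 3 (Candidate Portfolios).** At date $t$, using the coefficients $\vartheta$, define for $i\in S$

$$F_i(x)=\Phi_L(m_i^t+\sigma_ix;\tilde h_{i,t-L}),\qquad \psi_i=F_i-\Pi_kF_i,\qquad b_i=\psi_i(e_i^t/\sigma_i).$$

Put $b_i=0$ outside $S$, and let $w_t(\vartheta)$ be proportional to $(b_i\tilde h_{it}^{-1/2})_i$. If this is undefined, use equal weights on $I(\vartheta)$, or on all assets if $I(\vartheta)$ is empty.

**Stage 4 (Final Selection).** Give each candidate the reward

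$$r_t(\vartheta)=\exp\{-p\,(w_t(\vartheta)^{\mathrm T}Y_t)^2/(2B)\}.$$

For constant correlations, $B=e^{C_*J}/\varepsilon$ with $C_*$ the constant in (C.3). Otherwise $B=1$. At date $t$, draw $\vartheta$ with probability proportional to

$$\exp\Big\{(8\log|\Theta_n|/n)^{1/2}\sum_{n<u<t}r_u(\vartheta)\Big\},$$

and hold $\hat w_t=w_t(\vartheta)$.

### 2.4 A closed form without homogeneity

Let $\hat h_{it}=\tilde h_{it}(\hat\theta_i)$, $\lambda=(8\log p/\kappa)^{1/2}$ and $q=\lceil10\log p/\log n\rceil$. Let $\chi_i$ indicate that $\hat h_{i,t-1}\le16\kappa^{-2}$ and $\max_{u\le t-2}y_{iu}^2\le p^5$. Take $\check w_t$ proportional to

$$W_i=\chi_i\cos\big(\lambda\,y_{i,t-1}/\hat h_{i,t-1}^{1/2}\big)\,\hat h_{it}^{\,q-1/2},\tag{2.2}$$

with equal weights if $\sum_iW_i=0$. This rule uses only univariate fits.

**Remark 3.** Several ingredients come from elsewhere. Hermite expansions are used to study correlated normal statistics by Efron (2010). The variance decrement in Stage 2 resembles the arguments of Frieze and Kannan (1999) and Raghavendra and Tan (2012). Stage 4 is the exponential weights algorithm. The power in (2.2) gives a form of higher order orthogonality (Mackey et al., 2018). Polynomial approximation enters minimax theory in Lepski et al. (1999).

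## 3 Asymptotic properties

We measure a strategy, and a class of models $\mathcal M$, by

$$\mathcal E(w)=\frac1n\sum_{t=n+1}^{2n}E\,\frac1{pV_t(w_t)},\qquad \mathcal E^*(\mathcal M)=\sup_w\inf_{\mathcal M}\mathcal E(w).$$

Thus $p\,\mathcal E(w)$ is an effective number of independent assets.

Appendix A lists the conditions. They are (C1) the Gaussian GARCH(1,1) model, (C2) the eigenvalue bound, (C3) the range $n\le p\le n^{\log n}$, and (C4) the homogeneous structure. Constants $c,C>0$ depend only on $\kappa$, and $n$ is sufficiently large.

**Theorem 1 (Oracle case).** *Under (C1)–(C3), $V_t^*\ge\kappa^2/p$ and $E\{1/(pV_t^*)\}\ge c$ for $n<t\le 2n$.*

So, up to constants, $\mathcal E(w)$ is the efficiency of $w$ relative to the oracle.

**Theorem 2 (Constant correlation case).** *Let $\mathcal M_c$ consist of the models satisfying (C1)–(C4) with $R_t\equiv R$. Then*

$$\exp\Big\{-C\Big(\frac{\log p}{\log n}\Big)^{1/3}\Big\}\le\mathcal E^*(\mathcal M_c)\le C\exp\Big\{-c\Big(\frac{\log p}{\log n}\Big)^{1/3}\Big\}.$$

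*Moreover, for each $\varepsilon$ there is $C_\varepsilon$ such that, for large $n$ and uniformly over $\mathcal M_c$, Stages 1–4 give*

$$\frac1n\sum_{t=n+1}^{2n}P\Big[V_t(\hat w_t)>V_t^*\exp\Big\{C_\varepsilon\Big(\frac{\log p}{\log n}\Big)^{1/3}\Big\}\Big]\le10\varepsilon.$$

**Theorem 3 (Changing correlation case).** *Let $\mathcal M_v$ consist of all models satisfying (C1)–(C4). Then*

$$\exp\{-C(\log p)^{1/3}\}\le\mathcal E^*(\mathcal M_v)\le C\exp\{-c(\log p)^{1/3}\}.$$

The upper bounds in Theorems 2 and 3 hold even when all assets have the same known coefficients and $h_{i1}=1$.

**Theorem 4 (Heterogeneous case).** *Under (C1)–(C3) alone, the strategy (2.2) satisfies*

$$\mathcal E(\check w)\ge\exp\{-C(\log p)^{1/2}\log\log p\}.$$

**Theorem 5 (Constant volatility case).** *Let $p\ge n$. Let $\mathcal M_s$ consist of the models in which the $Y_t$ are independent $N(0,R)$, where $R$ is a correlation matrix satisfying (C2) and $V_t^*\le4/p$. Then $\mathcal E^*(\mathcal M_s)\le C\sqrt{n/p}$.*

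With constant volatilities, the minimax efficiency vanishes as soon as $p/n\to\infty$. With homogeneous GARCH volatilities and constant correlations, and within the range (C3), it stays bounded away from zero exactly when $\log p=O(\log n)$. Learning the correlations has the effect of dividing $\log p$ by $\log n$ in the exponent.

## 4 Portfolio allocation

Suppose the excess returns are $\mu\mathbf 1+Y_t$ for a known $\mu\ne0$. The squared conditional Sharpe ratio of $w_t$ is $\mu^2/V_t(w_t)$, so its expected average is $\mu^2p\,\mathcal E(w)$. Under (C1)–(C3), Theorem 4 makes this quantity $p^{1-o(1)}$, even when the returns have a strong market factor.

The reason is that exposures to common shocks are scaled by the volatilities, which disperse nonlinearly across assets. An investor can therefore hedge almost all common risk without knowing its source. This is also a caution about the model: combined with a common risk premium, it allows unbounded Sharpe ratios as $p$ grows.

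## 5 Conclusion

In the Gaussian GARCH(1,1) model, homogeneous volatility dynamics allow nearly optimal portfolio allocation with far more assets than observations and no structural model for the correlations. The results are asymptotic. The constants are large, and leverage and transaction costs are not restricted. We have not treated unknown conditional means or non-Gaussian innovations, and we do not know whether homogeneity is necessary for the rates in Theorems 2 and 3.

## Appendix A. Assumptions and notations

- **(C1)** Model (1.1) holds with independent $\eta_t\sim N(0,R_t)$, $\theta_i\in\Theta_\kappa$ and nonrandom $h_{i1}\in[\kappa,p^3]$.
- **(C2)** The $R_t$ are nonrandom correlation matrices with $\lambda_{\min}(R_t)\ge\kappa$.
- **(C3)** $n\le p\le n^{\log n}$.
- **(C4)** The structure (1.2) holds.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For functions on $\mathbb R^L$, $\|\cdot\|_\beta$ and $\langle\cdot,\cdot\rangle$ refer to $N(0,I_L)$. The orthonormal Hermite polynomials are $H_\nu$, and $f_{[d]}$ is the Hermite component of $f$ of degree $d$. We use three standard facts. For the first two see Janson (1997), and for the third see Abramowitz and Stegun (1964, Chapter 22).

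- **(H1)** If $(x_l,x_l')$ are independent standard bivariate normal pairs with correlations $r_l$, then $E\{H_\nu(x')\mid x\}=H_\nu(x)\prod_lr_l^{\nu_l}$.
- **(H2)** If $P$ has degree at most $k$ and $\beta\ge2$, then $\|P\|_\beta\le(\beta-1)^{k/2}\|P\|_2$.
- **(H3)** In one variable, $H_j'=\sqrt j\,H_{j-1}$, and $|H_j(x)|\le1.1\,e^{x^2/4}$ for real $x$.

The model gives

$$h_{it}\ge\kappa,\qquad Eh_{it}\le\kappa^{-2}+(1-\kappa)^{t-1}h_{i1}.\tag{A.1}$$

In particular $Eh_{it}\le2\kappa^{-2}$ for $t>n/4$. For real $x$ and complex $|\zeta|\le1$,

$$|A(x+\zeta)/A(x)-1|\le C|\zeta|.\tag{A.2}$$

Constants in the proofs may also depend on $\varepsilon$. When $\varepsilon$ does not appear in a conclusion, it is fixed at $1/20$.

## Appendix B. Polynomial approximation of the inverse volatility

**Lemma 1.** *For $\theta\in\Theta_\kappa$ and $1\le k\le n/4$, there are $L\le k$ and a polynomial $P$ on $\mathbb R^L$, of degree at most $k$ and with $\|P\|_2\le C$, such that*

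$$E\{s_{it}-P(\eta_i^t)\}^2\le C\exp(-ck^{1/3})$$

*whenever $t>n$ and $\theta_i=\theta$.*

*Proof.* Put $\phi=\Phi_L(\cdot\,;0)$. Both $s_{it}$ and $\phi$ are bounded, and $|s_{it}-\phi(\eta_i^t)|\le Ch_{i,t-L}\prod_{l\le L}A(\eta_{i,t-l})$. Hence $E\{s_{it}-\phi(\eta_i^t)\}^2\le C(1-\kappa)^L$.

By (A.2), there is a constant $a\in(0,1]$ such that $\operatorname{Re}\Gamma_L(x+\zeta;0)\ge\kappa/2$ whenever $x$ is real and $\sum_l|\zeta_l|\le a$. So $\phi$ is analytic and bounded there. For a multi-index $\nu$ of order $L$, Cauchy's estimate with radii $a\nu_l/L$ gives $|\partial^\nu\phi|\le C(L/a)^L$. Therefore

$$\sum_d d(d-1)\cdots(d-L+1)\|\phi_{[d]}\|_2^2=\sum_{l_1,\dots,l_L}\|\partial_{l_1}\cdots\partial_{l_L}\phi\|_2^2\le C(L^3/a^2)^L.$$

Take $L=\lfloor(a^2k/4)^{1/3}\rfloor$ and $P=\Pi_k\phi$. Then $\|\phi-P\|_2^2\le C\{2L^3/(a^2k)\}^L\le C2^{-L}$. If this $L$ is zero, $k$ is bounded, and we take $L=1$ and $P=0$. ∎

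The next lemma shows that the exponent $1/3$ is sharp.

**Lemma 2.** *For each $\bar h$ there are $M,J_0,C$, depending only on $\kappa$ and $\bar h$, with the following property. If $J\ge J_0$, $L=(M+1)J$, $\theta\in\Theta_\kappa$, $h\in[\kappa,\bar h]$ and $P$ has degree at most $J^3$, then*

$$\int_{\mathbb R^L}\{\Phi_L(x;h)-P(x)\}^2e^{-2|x|^2/\kappa}\,dx\ge e^{-CJ}.$$

*Proof. Step 1: restriction to lines.* Write $x=(x',y+z\mathbf 1)$. Here $x'\in[-1,1]^{MJ}$, $z\in\mathbb R$, and $y$ lies in the projection $\mathcal Y$ of $[-\frac12,\frac12]^J$ onto $\mathbf 1^\perp$, so that $|y_l|\le1$. On this line $\Gamma_L$ is a polynomial of degree $2J$,

$$\Gamma(z)=U+WQ(z),\qquad Q(z)=\Gamma_J(y+z\mathbf 1;h),$$

where $U=\Gamma_{MJ}(x';0)\in[\kappa,\kappa^{-2}]$ and $W=\prod_lA(x_l')\in[\kappa^{MJ},(1-\kappa)^{MJ}]$.

For $z\ge z_0=1+(2/\kappa)^{1/2}$, every $A(y_l+z)$ is at least 2. Also $Q(z_0)\le C_1^J$. Choose $M$ with $\kappa(1-\kappa)^{-M}\ge C_1$, so that $WQ(z_0)\le U$. For $z\ge z_0$ we have $Q(z)\ge\kappa\{\kappa(z-1)^2\}^{J-1}$. Hence there is $z_*\in[z_0,C]$ with $WQ(z_*)=U$.

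*Step 2: a complex zero close to the line.* The function $\Gamma$ is the sum of $U$ and the $J+1$ positive terms of $WQ$. Weight each term by its share of $\Gamma(z_*)$. Then $(\log\Gamma)''(z_*)$ is the weighted variance of their first logarithmic derivatives, plus the weighted mean of their second logarithmic derivatives. That mean is at least $-CJ$.

The term $U$ has weight $1/2$ and logarithmic derivative zero. The last two terms of $WQ$ have total weight at least $1/4$, because the factors $A(y_l+z_*)$ are at least 2. Their logarithmic derivatives are at least $c(J-1)$. Thus $(\log\Gamma)''(z_*)\ge c_1J^2$ for $J\ge J_0$.

By (A.2), $|\Gamma(z_*+\zeta)|\le\Gamma(z_*)e^{C_2J|\zeta|}$ for $|\zeta|\le1$. Carathéodory's inequality states that $|f''(0)|\le4K/r^2$ if $f$ is analytic on $|\zeta|\le r$, $f(0)=0$ and $\operatorname{Re}f\le K$. If $\Gamma$ has no zero within distance $r\le1$ of $z_*$, apply it to $f(\zeta)=\log\{\Gamma(z_*+\zeta)/\Gamma(z_*)\}$ to get $c_1J^2\le4C_2J/r$. So, for $J_0$ large, $\Gamma$ has a zero $z^\circ$ with $|z^\circ-z_*|\le C/J$.

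*Step 3: the zero prevents approximation.* Every univariate polynomial $T$ of degree at most $D$ satisfies

$$|T(a+\mathrm ib)|\le2(D+1)e^{a^2/4+\sqrt D|b|}\int|T(u)|e^{-u^2/4}du.\tag{B.1}$$

Indeed, by (H3) each Hermite coefficient of $T$ is bounded by the integral. Taylor's formula and (H3) also give $|H_j(a+\mathrm ib)|\le1.1\,e^{a^2/4+\sqrt j|b|}$.

Restrict $P$ to the line, put $\delta^2=\int(\Gamma^{-1/2}-P)^2e^{-2Jz^2/\kappa}dz$, and suppose $\delta\le1$. The polynomial $T=\Gamma P^2-1$ has degree at most $4J^3$, and $T(z^\circ)=-1$. On the real line,

$$|T|=\Gamma\,|P-\Gamma^{-1/2}|\,|P+\Gamma^{-1/2}|,\qquad \kappa\le\Gamma(z)\le e^{CJ+Jz^2}.$$

By the Cauchy–Schwarz inequality, $\int|T|e^{-(1+2/\kappa)Jz^2}dz\le e^{CJ}\delta$.

Apply (B.1) in the variable $u=2\{(1+2/\kappa)J\}^{1/2}z$. At $z^\circ$ we have $a^2\le CJ$ and $|b|\le CJ^{-1/2}$. This gives $1\le e^{CJ}\delta$.

Finally, integrate over $x'$ and $y$. We have $|x|^2\le(M+1)J+Jz^2$, the Jacobian is $\sqrt J$, and $\mathcal Y$ has volume at least $J^{-1/2}$. ∎

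## Appendix C. Proofs of Theorem 1 and of attainability in Theorems 2–4

### Proof of Theorem 1

Since $\lambda_{\min}(\Sigma_t)\ge\kappa^2$ and $|w|^2\ge1/p$, every portfolio has $V_t(w)\ge\kappa^2/p$.

Write $\eta_{t-1}=g+\sqrt\kappa\,z$ with independent $g\sim N(0,R_{t-1}-\kappa I)$ and $z\sim N(0,I)$. Given $g$ and $\mathcal F_{t-2}$, the $s_{it}$ are independent. The conditional variance of $s_{it}$ is a positive continuous function of $(\theta_i,h_{i,t-1},g_i)$. It is therefore at least $c$ on $\{h_{i,t-1}\le8\kappa^{-2},|g_i|\le2\}$, an event of probability at least $1/2$. As $(R_t^{-1})_{ii}\ge1$, we obtain $E(1/V_t^*)=E\,s_t^{\mathrm T}R_t^{-1}s_t\ge cp$. ∎

### The initial estimators

**Lemma 3.** *Assume (C1) and (C3).*

*(i) If $|\vartheta-\theta_i|\le p^{-4}$, then $|\tilde h_{it}(\vartheta)/h_{it}-1|\le Cp^{-3}$ for $n/4<t\le2n$.*

*(ii) The event $\mathcal A=\{\max_i|\hat\theta_i-\theta_i|\le n^{-2/5}/4\}$ has probability at least $1-C/p$.*

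*Proof.* Drop the index $i$. We have

$$h_t=\sum_{l=0}^{t-2}\gamma^l(\omega+\alpha y_{t-1-l}^2)+\gamma^{t-1}h_1.\tag{C.1}$$

Replacing $\theta$ by $\vartheta$ changes each summand by a factor $1+O(np^{-4})$. The initial terms are below $p^{-3}$. This proves (i).

For (ii), let $\Lambda(\vartheta)$ be the likelihood ratio, over $n/4<t\le n/2$, of the variances $\tilde h_t(\vartheta)$ against $h_t$. By (i) and Markov's inequality, the grid point nearest $\theta$ has $\Lambda\ge e^{-1}$ with probability at least $1-Cp^{-2}$.

Fix a grid point with $|\vartheta-\theta|>n^{-2/5}/4$, and let

$$d_t=\tfrac12\log\frac{h_t+\tilde h_t}{2(h_t\tilde h_t)^{1/2}}\ge c\min\{1,(\tilde h_t/h_t-1)^2\}.$$

This is minus the logarithm of the conditional Hellinger affinity, so $\Lambda^{1/2}\exp(\sum d_t)$ has mean one. Hence $P(\Lambda\ge e^{-1},\sum d_t\ge x)\le e^{1-x}$.

To bound $\sum d_t$ from below, put $\Delta_t=\tilde h_t-h_t$, and let $\gamma'$ be the last coordinate of $\vartheta$. Then

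$$\Delta_{t+1}-\gamma'\Delta_t=(\vartheta-\theta)^{\mathrm T}(1,\eta_t^2h_t,h_t).$$

Given $h_{t-1}\le4\kappa^{-2}$, the right side is a nonzero polynomial in $(\eta_{t-1},\eta_t)$. By compactness, with conditional probability at least $c$ its modulus exceeds $c|\vartheta-\theta|$ while $|\eta_{t-1}|,|\eta_t|\le1$. On that event, $d_t+d_{t+1}\ge cn^{-4/5}$.

Cut the dates into blocks of length $\lceil n^{1/10}\rceil$. Call a block successful if it starts with $h>p^7$, or if it contributes at least $cn^{-4/5}$ to $\sum d_t$. Apply (A.1) within the block, and the preceding paragraph to its last three dates. Each block is then successful with conditional probability at least $c$. By Azuma's inequality, at least $cn^{9/10}$ blocks succeed, except with probability $\exp(-cn^{9/10})$.

Also $P(\max_th_t>p^7)\le Cp^{-3}$, and this event does not depend on $\vartheta$. Taking $x=cn^{1/10}$ and summing over grid points and assets proves (ii). ∎

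### The exact model

In the next two lemmas the candidate is *exact*: $I(\vartheta)=I$, and the residual vectors $(\tilde\eta_{it})_{i\in I}$, $t>n/2$, are independent $N(0,R_t)$. Here $R_t$ is restricted to $I$, which preserves (C2). We drop the tildes.

**Lemma 4.** *For an exact candidate and constant correlations, the following holds with probability at least $1-1/p$. Stage 2 stops. For each $i\in S$,*

$$\kappa\le\operatorname{var}(e_i)\le1,\qquad |\operatorname{var}(e_i)/\sigma_i^2-1|\le\tau/50.$$

*The absolute correlation of $e_i$ with $m_i$, and with any linear combination of $(m_i,e_j,m_j)$ for $j<i$ in $S$, is at most $2\tau$.*

*Proof.* In this proof, $\|\cdot\|$ and $\|\cdot\|_n$ denote the population and block root mean squares. The combinations at the start of a round are independent of its block. We use concentration of Gaussian sample covariances in dimension at most four. Except with probability $Cp^2n\exp(-cn^{3/4}\tau^2)$, it gives, for all rounds and all pairs,

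$$|\langle x,x'\rangle-\langle x,x'\rangle_n|\le(\tau/50)\|x\|_n\|x'\|_n,\qquad x,x'\in\operatorname{span}(e_i,m_i,e_j,m_j).$$

Suppose $i$ is active with fit $f$. Then $\langle e_i,f\rangle_n=\|f\|_n^2>\tau^2\|e_i\|_n^2$. Thus $\langle e_i,f\rangle\ge0.98\|f\|_n^2$ and $\|f\|^2\le1.02\|f\|_n^2$, so

$$\|e_i-f\|^2\le(1-\tau^2/2)\|e_i\|^2.$$

By induction, $e_i-\eta_i$ is always a combination of the $\eta_j$ with $j<i$. Hence $\|e_i\|^2\ge\kappa$ by (C2). Each asset is therefore active in at most $2\tau^{-2}\log(1/\kappa)=o(n^{1/4})$ rounds, and the procedure stops. The remaining claims follow from the definition of an inactive asset and the first display. For the first asset in $I$, note that $m_i=0$. ∎

**Lemma 5.** *Take an exact candidate and $t>n$, and condition on $\mathcal F_{t-L-1}$. Put $T_i=\|\psi_i\|_2^2$.*

*(i) If Stage 2 is skipped, then $E\,b^{\mathrm T}R_tb\le Cp$ and $E\,b^{\mathrm T}s_t=\sum_{i\in S}T_i$.*

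*(ii) For constant correlations, on the event of Lemma 4, $E\,b^{\mathrm T}Rb\le Cp$ and $E(b^{\mathrm T}s_t-\sum_{i\in S}T_i)^2\le Cp^2\tau^{1/4}$.*

*Proof.* Note that $0<F_i\le\kappa^{-1/2}$, $s_{it}=F_i(e_i^t/\sigma_i)$ and $\langle\psi_i,F_i\rangle=T_i$.

(i) By (C2), off-diagonal correlations are at most $1-\kappa$ in modulus. By (H1), $|Eb_ib_j|\le C(1-\kappa)^k\le C/p$ for $i\ne j$. Also $Eb_i^2=Eb_is_{it}=T_i\le C$.

(ii) Fix $j<i$ in $S$, and let $\mathcal W$ be generated by $(m_i^t,e_j^t,m_j^t)$. For bounds involving $i$ alone, $m_i^t$ suffices. The functions $F_i,\psi_i$ and the variables $b_j,s_{jt},T_j$ are $\mathcal W$-measurable.

By Lemma 4, the law of $e_i^t/\sigma_i$ given $\mathcal W$ is $N\{\mu,(1+\delta)I_L\}$. Here $|\delta|\le\tau$, and $\mu$ has independent centred normal coordinates of variance at most $9\tau^2$. Let $\Lambda=\Lambda_{\mu,\delta}$ be its density relative to $N(0,I_L)$. Direct integration gives

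$$\|\Lambda_{\mu,\delta}\|_\beta^\beta=(1+\delta)^{-L(\beta-1)/2}\{1-(\beta-1)\delta\}^{-L/2}\exp\Big[\frac{\beta(\beta-1)|\mu|^2}{2\{1-(\beta-1)\delta\}}\Big].$$

Since $Lk^2\tau\to0$, we get $E\|\Lambda\|_{k+1}^{k+1}\le2$.

The Hermite coefficients of $\Lambda$ have generating function $\exp(z^{\mathrm T}\mu+\delta|z|^2/2)$. So replacing $(\mu,\delta)$ by $(r\mu,r^2\delta)$ multiplies $\Lambda_{[d]}$ by $r^d$. Taking $r=\tau^{-1/4}$ and $\beta=2$ yields

$$\sum_{d\ge0}\tau^{-d/2}E\|\Lambda_{[d]}\|_2^2\le2.\tag{C.2}$$

By (H2), $\|\psi_i\|_{2+2/k}\le C$. Hölder's inequality then gives $Eb_i^2=E\langle\psi_i^2,\Lambda\rangle\le C$.

Next, $E(b_i\mid\mathcal W)=\langle\psi_i,\Lambda-\Pi_k\Lambda\rangle$. By (C.2) and Cauchy–Schwarz, $|Eb_ib_j|\le C\tau^{k/4}\le C/p$. This proves the first bound.

Finally, let $Z_i=b_is_{it}-T_i$. Then $EZ_i^2\le C$ and $E(Z_i\mid\mathcal W)=\langle\psi_iF_i,\Lambda-1\rangle$. By (C.2), $|EZ_iZ_j|\le C\tau^{1/4}$, which proves the second bound. ∎

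### Attainability in Theorems 2 and 3

*Reduction to the exact model.* Let $\vartheta^*$ be the grid point nearest $\theta$. Condition on $\mathcal F_{n/2}$, within the event $\mathcal A\cap\{\max_ih_{i,n/2+1}\le p^2\}$. This event has probability at least $1-C/p$, and on it $I(\vartheta^*)=I$.

Let $\mathbb Q$ be the law under which $y_{it}=\tilde h_{it}(\vartheta^*)^{1/2}\eta_{it}$ for $i\in I$ and $t>n/2$. Under $\mathbb Q$ the candidate $\vartheta^*$ is exact, and $E_{\mathbb Q}\tilde h_{it}\le2\kappa^{-2}$ for $t>3n/4$.

Under the true law, the residual vector is conditionally $N(0,\Delta R_t\Delta)$, where $\Delta$ is diagonal with entries $1+O(p^{-3})$ by Lemma 3(i). The Kullback–Leibler divergence per date is at most $C|\Delta R_t\Delta-R_t|^2\le Cp^{-4}$. By the chain rule and Pinsker's inequality, the two laws of the returns in $I$ are within $C/p$ in total variation. Hence the expected rewards of $\vartheta^*$ differ by at most $C/p$.

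*Selection.* For $N$ reward sequences of length $n$ in $[0,1]$, exponential weights with rate $(8\log N/n)^{1/2}$ earn, on average over the randomisation, at least the best total minus $(n\log N/2)^{1/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Any predictable portfolio has conditional expected reward $(1+pV_t/B)^{-1/2}$. So if $E_{\mathbb Q}r_t(\vartheta^*)\ge a$ for all $t>n$, then

$$\frac1n\sum_tE\{1+pV_t(\hat w_t)/B\}^{-1/2}\ge a-C(\log p/n)^{1/2}.$$

*Size of $T_i$.* Call $i\in S$ good if $h_{i,t-L}\le\bar h$ and $|m_i^t|^2\le\bar hL$. The quantity $T_i$ is the squared distance of $\Phi_L(\cdot\,;h_{i,t-L})$ from the polynomials of degree $k$, under $N(m_i^t,\sigma_i^2I_L)$. Since $\kappa/2\le\sigma_i^2\le2$, for good $i$ this law has density at least $e^{-CJ}e^{-2|x|^2/\kappa}$. Lemma 2 gives $T_i\ge e^{-CJ}$.

Since $\operatorname{var}(m_i)\le4$, the expected number of assets in $S$ that are not good is at most $(2\kappa^{-2}+4)|I|/\bar h\le\varepsilon|I|/4$. Also $|S|\ge|I|/2\ge\kappa p/2$. Hence $\sum_{i\in S}T_i\ge pe^{-CJ}$ with $\mathbb Q$-probability at least $1-\varepsilon-1/p$.

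*Constant correlations.* Here $J\le C(\log n)^{1/3}$, so $\tau^{1/4}e^{CJ}\to0$. Lemma 5(ii), Markov's inequality and (2.1) give a constant $C_*$ with

$$\mathbb Q\{pV_t(w_t(\vartheta^*))\le e^{C_*J}\}\ge1-3\varepsilon.\tag{C.3}$$

We may therefore take $a=1-4\varepsilon$. On $\{pV_t>3B\}$ the conditional expected reward is at most $1/2$. So the average probability of $\{pV_t(\hat w_t)>3B\}$ is at most $10\varepsilon$. Since $V_t^*\ge\kappa^2/p$ and $J\le C\rho^{1/3}$, this proves the probability statement of Theorem 2. Taking $\varepsilon=1/20$ gives $\mathcal E(\hat w)\ge1/(6B)$.

*Changing correlations.* By Lemma 5(i) and Cauchy–Schwarz,

$$E_{\mathbb Q}\frac1{pV_t(w_t(\vartheta^*))}\ge\frac{(E_{\mathbb Q}\,b^{\mathrm T}s_t)^2}{p\,E_{\mathbb Q}\,b^{\mathrm T}R_tb}\ge e^{-CJ}.$$

As $pV_t\ge\kappa^2$ and $B=1$, we may take $a=e^{-CJ}$. This dominates $(\log p/n)^{1/2}$, because $J\le C(\log n)^{2/3}$. Jensen's inequality gives $\mathcal E(\hat w)\ge(a/2)^2$. ∎

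### Proof of Theorem 4

By (C3), $q\le C\lambda$, and by construction $\tau^q\le1/p$. Work on $\mathcal A$. Split (C.1) at lag $n^{1/10}$. The recent terms of $h$ and $\hat h$ differ by a factor $1+O(n^{-3/10})$. If $\max_{u\le t-2}y_{iu}^2\le p^5$, the older terms are negligible. In that case both $h_{i,t-1}/\hat h_{i,t-1}$ and $h_{it}/\hat h_{it}$ are within $\tau$ of 1, for every value of $y_{i,t-1}$. With (A.1), this also gives $P(\mathcal A,\chi_i=1)\ge1/2$.

Condition on $\mathcal F_{t-2}$, with $\chi_i=1$. Then $x=y_{i,t-1}/\hat h_{i,t-1}^{1/2}$ is $N(0,v)$ with $v\in[\frac12,2]$, and $\hat h_{it}=a_0+a_1x^2$ with $a_0,a_1\in[c,C]$.

*The denominator.* The conditional mean of $W_i$ is $E\,e^{\mathrm i\lambda x}(a_0+a_1x^2)^{q-1/2}$. Move the contour to $\operatorname{Im}x=\lambda v$, passing around the cut that runs upwards from $\mathrm ix_0$, where $x_0=(a_0/a_1)^{1/2}$. The horizontal part is at most $e^{-\lambda^2/4}(C\lambda)^{2q}$ in modulus. The cut contributes

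$$\frac{2(-1)^q}{\sqrt{2\pi v}}\int_{x_0}^{\lambda v}(a_1u^2-a_0)^{q-1/2}e^{-\lambda u+u^2/(2v)}\,du.$$

The integrand is positive, and the interval $[x_0+1,x_0+2]$ contributes at least $e^{-C\lambda}$. Hence $(-1)^qE(1_{\mathcal A}\sum_iW_i)\ge pe^{-C\lambda}$.

*The numerator.* Put $b_i=1_{\mathcal A}W_ih_{it}^{1/2}$. The binomial series gives

$$\hat h_{it}^{\,q-1/2}h_{it}^{1/2}=Q(x)+O(\tau^q\hat h_{it}^{\,q}),\qquad Q=\sum_{j\le q}\binom{1/2}{j}\hat h_{it}^{\,q-j}(h_{it}-\hat h_{it})^j.$$

Here $Q$ is a polynomial in $x$, and $|Q(\zeta)|\le C^q(1+|\zeta|)^{2q}$ for complex $\zeta$.

Write $\eta_{t-1}=g+\sqrt\kappa z$ as before, and condition also on $g$. The $b_i$ become independent, and $x$ is normal with variance $\kappa v$. Under this conditional law,

$$|E\,e^{\mathrm i\lambda x}Q(x)|=e^{-\kappa v\lambda^2/2}\,|E\,Q(x+\mathrm i\lambda\kappa v)|,\qquad e^{-\kappa v\lambda^2/2}\le p^{-2}.$$

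So the conditional means $\bar b_i$ satisfy $E\bar b_i^2\le p^{-2}(C\lambda)^{4q}$, while $Eb_i^2\le(C\lambda)^{4q}$. It follows that $E\,b^{\mathrm T}R_tb\le2p(C\lambda)^{4q}$.

By Cauchy–Schwarz, $E\{1/(pV_t(\check w_t))\}\ge e^{-C\lambda}(C\lambda)^{-4q}$, which proves the theorem. ∎

## Appendix D. Proofs of the upper bounds in Theorems 2, 3 and 5

We draw the correlation matrices at random and bound the average of $\mathcal E$. Every $\sigma$-field $\mathcal G$ below includes the randomisation used by the strategy.

**Lemma 6.** *Suppose $R_t\succeq I/2$, and that $w_t$ and $s_t$ are $\mathcal G$-measurable. Let $g$ be a random vector whose coordinates are independent given $\mathcal G$. Then*

$$E\frac1{V_t(w_t)}\le2E\,g^{\mathrm T}R_t^{-1}g+4E|s_t-E(g\mid\mathcal G)|^2+4\Big(\sum_iEg_i^4\Big)^{1/2}.$$

*Proof.* Put $b=D_tw_t$, so that $b^{\mathrm T}s_t=1$ and $V_t=b^{\mathrm T}R_tb\ge|b|^2/2$. Dividing $1\le2(b^{\mathrm T}g)^2+2\{b^{\mathrm T}(s_t-g)\}^2$ by $V_t$ gives

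$$1/V_t\le2g^{\mathrm T}R_t^{-1}g+4\{b^{\mathrm T}(s_t-g)\}^2/|b|^2.$$

Given $\mathcal G$, the last ratio has mean at most $|s_t-E(g\mid\mathcal G)|^2+\max_i\operatorname{var}(g_i\mid\mathcal G)$. The expected maximum is at most $(\sum_iEg_i^4)^{1/2}$. ∎

### A common reduction for Theorems 2 and 3

Give all assets the same $\theta$ and $h_{i1}=1$. Let $k=\lfloor c_0\rho\rfloor$ for a small constant $c_0$. If $k=0$, the bound $\mathcal E\le\kappa^{-2}$ suffices. Otherwise take $L$ and $P$ from Lemma 1, and put $G=\sum_d2^dP_{[d]}$. By (H2), $\|G\|_4+\|P\|_4\le C4^k$.

Fix $t>n$. Each construction below supplies vectors $\xi_i\in\mathbb R^L$. Unconditionally, $(\xi_i,\eta_i^t)$ consists of independent standard normal pairs with correlation $1/2$. By (H1), $E\{G(\xi_i)\mid\eta_i^t\}=P(\eta_i^t)$.

Put $g_i=G(\xi_i)$. We shall find $\mathcal G$ satisfying the conditions of Lemma 6, with

$$E\,g^{\mathrm T}R_t^{-1}g\le Cp^{3/4},\qquad E|E(g_i\mid\mathcal G)-P(\eta_i^t)|\le C^k\delta.\tag{D.1}$$

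Here $\delta=n^{-1/2}$ for Theorem 2 and $\delta=p^{-1/4}$ for Theorem 3. Use $EX^2\le(E|X|)^{2/3}(EX^4)^{1/3}$ on the second quantity. Lemmas 1 and 6 then give

$$E\frac1{pV_t(w_t)}\le C\{p^{-1/4}+e^{-ck^{1/3}}+C^k\delta^{2/3}+16^kp^{-1/2}\}.$$

For Theorem 2, $k\le c_0\log n$ by (C3), and for Theorem 3, $k\le c_0\log p$. So for small $c_0$ the right side is at most $Ce^{-ck^{1/3}}$. It remains to prove (D.1).

### Constant correlations

Let $r=n^4$, and let $\lambda_1,\dots,\lambda_p$ be independent and uniform on the unit sphere of $\mathbb R^r$. Put

$$K(\lambda,\lambda')=\Big(\frac{1+\lambda^{\mathrm T}\lambda'}2\Big)^k,\qquad R_{ij}=\Big(\frac34-\frac1r\Big)1\{i=j\}+\frac14\lambda_i^{\mathrm T}\lambda_j+\frac1rK(\lambda_i,\lambda_j).$$

This is a correlation matrix with $R\succeq I/2$. Represent the innovations as

$$\eta_{iu}=\tfrac12\lambda_i^{\mathrm T}f_u+r^{-1/2}\Xi_u(\lambda_i)+(\tfrac34-\tfrac1r)^{1/2}z_{iu}.$$

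Here $f_u\sim N(0,I_r)$, $\Xi_u$ is a centred Gaussian field with covariance $K$, $z_{iu}\sim N(0,1)$, and all are independent. Let $\mathcal G$ be generated by $(f_u,\Xi_u,\eta_u)_{u<t}$, and put $\xi_i=(\lambda_i^{\mathrm T}f_{t-l})_{l\le L}$. Given the fields $(f,\Xi)$ the assets are independent, so the $g_i$ are independent given $\mathcal G$.

*First bound.* There are at most $(L+1)^k$ Hermite polynomials of degree at most $k$. The absolute monomial coefficients of each sum to at most $k^k$. So those of $G$ sum to at most $C\{2k(L+1)\}^k\le r^k$.

Let $Z$ have rows $(\lambda_i^{\otimes d})_{d\le k}$. Then $g=Za$ for a vector $a$ with $|a|^2\le r^{2k}(1+\sum_{l\le L}|f_{t-l}|^2)^k$. Chi-squared moments give $E|a|^2\le r^{4k}$. Since $R\succeq(r2^k)^{-1}ZZ^{\mathrm T}$,

$$E\,g^{\mathrm T}R^{-1}g\le r2^kE|a|^2\le r^{6k}\le p^{24c_0}.$$

*Second bound.* Let $N=t-1$, let $F$ be the $N\times r$ matrix with rows $f_u^{\mathrm T}$, and put $U=F\lambda_i$. Let $\mu$ be the law of $(U,(\eta_{iu})_{u<t})$ given the fields. Its average $\mu_0$ is the law of $(U_0,U_0/2+\sqrt3Z_0/2)$, for independent standard normal vectors $U_0,Z_0$.

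Given $F$, $U$ has the law of $(FF^{\mathrm T}/r)^{1/2}$ times the first $N$ coordinates of $\sqrt r\lambda_i$. For $N\le r-4$, those coordinates are within $2(N+3)/(r-N-3)$ of $N(0,I_N)$ in total variation (Diaconis and Freedman, 1987). Also $E|FF^{\mathrm T}/r-I|^2=N(N+1)/r$.

Given $\lambda_i$, deleting $\Xi$ and restoring the noise variance to $3/4$ costs at most $C(N/r)^{1/2}$ in expected total variation, by Pinsker's inequality. Together these give $E\,\mathrm{TV}(\mu,\mu_0)\le CN/\sqrt r\le C/n$.

Under $\mu_0$, $G(\xi_i)-P(\eta_i^t)$ has conditional mean zero given $(\eta_{iu})_{u<t}$. Therefore

$$E|E(g_i\mid\mathcal G)-P(\eta_i^t)|\le E\int|G-P|\,d|\mu-\mu_0|\le C2^kn^{-1/2}.$$

The last step uses Cauchy–Schwarz and $E\mu=\mu_0$. This completes Theorem 2. ∎

### Changing correlations

Cut time into consecutive segments of length $L$. Let block $a$ be the union of segments $a$ and $a+1$. For each block, give each asset an independent uniform label $c_a(i)\in\{1,\dots,N\}$, where $N=\lceil\sqrt p\rceil$. Let $Z_a$ be the $p\times N$ membership matrix. For $u$ in segment $a+1$, put

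$$R_u=\tfrac12I+\tfrac14Z_aZ_a^{\mathrm T}+\tfrac14Z_{a+1}Z_{a+1}^{\mathrm T},$$

$$\eta_{iu}=\tfrac12f_u^a(c_a(i))+\tfrac12f_u^{a+1}(c_{a+1}(i))+z_{iu}/\sqrt2,$$

where all the $f$'s and $z$'s are independent standard normal.

Let $t$ lie in segment $a+1$. The preceding $L$ dates lie in block $a$, so we can put $\xi_i=(f_{t-l}^a(c_a(i)))_{l\le L}$. Let $\mathcal G$ be generated by all the $f$'s, by $(\eta_u)_{u<t}$, and by all labels except those of blocks $a-1,a,a+1$. The $g_i$ are again independent given $\mathcal G$.

*First bound.* The value $g_i$ depends on $i$ only through $c_a(i)$, and $R_t\succeq Z_aZ_a^{\mathrm T}/4$. Hence $E\,g^{\mathrm T}R_t^{-1}g\le4N\|G\|_2^2\le Cp^{3/4}$.

*Second bound.* The triple $\mathbf c$ of hidden labels of asset $i$ affects at most $3L$ dates before $t$. Let $x$ collect its innovations on those dates, after subtracting the known contribution of block $a-2$. Then $\eta_i^t$ is a subvector of $x$. Given the $f$'s and $\mathbf c$, the vector $x$ has a normal density $\varphi_{\mathbf c}$ with covariance $I/2$, so $\varphi_{\mathbf c}\le1$.

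Let $\xi_{\mathbf c}$ be the corresponding value of $\xi_i$, and put $X_{\mathbf c}(x)=\{G(\xi_{\mathbf c})-P(x)\}\varphi_{\mathbf c}(x)$. By Bayes' formula,

$$E|E(g_i\mid\mathcal G)-P(\eta_i^t)|=\int E\Big|N^{-3}\sum_{\mathbf c}X_{\mathbf c}(x)\Big|\,dx.$$

For fixed $x$, each $X_{\mathbf c}(x)$ has mean zero by (H1). Two of them are independent if their triples differ in all three places. So the integrand is at most $\{3EX_{\mathbf c}(x)^2/N\}^{1/2}$.

Let $\varphi_*$ be the $N(0,4I)$ density. Two applications of Cauchy–Schwarz give

$$\Big[\int\{EX_{\mathbf c}(x)^2\}^{1/2}dx\Big]^2\le E\frac{\{G(\xi_i)-P(x)\}^2}{\varphi_*(x)}\le C16^k\{E\varphi_*(x)^{-2}\}^{1/2}\le C^k.$$

The last step holds because, unconditionally, $x$ has at most $3k$ independent centred normal coordinates of variance at most one. This proves (D.1) with $\delta=p^{-1/4}$, and completes Theorem 3. ∎

### Proof of Theorem 5

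Let $a^2=(np)^{-1/2}$, let the $\zeta_i$ be independent Bernoulli$(1/2)$, and put

$$y_{iu}=a\zeta_if_u+(1-a^2\zeta_i)^{1/2}z_{iu},$$

with independent standard normal $f_u$ and $z_{iu}$. Apply Lemma 6 with $s_t=\mathbf 1$, $g=2\zeta$ and $\mathcal G$ generated by $(f_u,Y_u)_{u<t}$. Since $R\succeq a^2\zeta\zeta^{\mathrm T}$, we have $g^{\mathrm T}R^{-1}g\le4/a^2$.

Let $q_0$ and $q_1$ be the densities of one asset's history given $f$, for $\zeta_i=0$ and $\zeta_i=1$. Then

$$E\{1-E(g_i\mid\mathcal G)\}^2=\tfrac12E\int\frac{(q_1-q_0)^2}{q_1+q_0}\le E\,\mathrm{KL}(q_1,q_0)\le Cna^2.$$

Thus $E(1/V_t)\le C(a^{-2}+pna^2+\sqrt p)\le C\sqrt{np}$.

With probability at least $1/2$, at least $p/4$ of the $\zeta_i$ vanish. Equal weights on those assets give $V_t^*\le4/p$, so the model then lies in $\mathcal M_s$. Conditioning on this event at most doubles the bound. ∎
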